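# Forcing Latent Block Structure in Graphs Using Multi-view Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic block model explains a network by $q$ hidden communities, their sizes, and the edge probabilities between them. Lovász and Sós proved that finitely many subgraph densities force such a model among all graph limits. How large must the subgraphs be? Grzesik, Král' and Pikhurko showed that $4q^2-q$ vertices suffice, and left open whether $o(q^2)$ vertices do.

This paper proves that $O(q^{3/2}\log q)$ vertices suffice, with no rank, degree or genericity assumption. The proof extends the multi-view moment construction of tensor methods for community detection.

This paper also proves that $(\frac12-o(1))\,q\log_2 q$ vertices can be necessary, so no linear bound holds.

## 1 Introduction

The communities of a network are hidden, but its small subgraphs can be counted. Their densities play the role of moments, and the method of moments tries to recover the communities from them. With one community, edges and four-cycles are enough [4]. What if there are many, and they share the same degrees, or have linearly dependent connectivity vectors? Which moments still contain the whole model?

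Huang's thesis [8, Chapter 3], building on [2], learns communities from star counts. The edges from a vertex into disjoint vertex sets are conditionally independent *views* of its hidden type. Symmetrization turns one view into a copy of another, and whitening turns the community vectors into an orthonormal basis. Powers of a hidden vector thus become observable although no edge is used twice. We apply this idea to all $q$ communities at once. The resulting copies share their auxiliary vertices, which takes us below the quadratic bound.

### 1.1 Summary of Contributions

Let $n(q)$ be the least number such that graphs on at most $n(q)$ vertices force every $q$-block model. We prove

$$\left(\tfrac12-o(1)\right)q\log_2 q\;\le\; n(q)\;\le\; C_0\,q^{3/2}\log q$$

for an absolute constant $C_0$.

*A subquadratic guarantee.* The upper bound (Theorem 2.1) answers the question of [7]. The number of blocks alone is forced by $7q-2$ vertices (Lemma 2.2).

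*A superlinear obstruction.* The lower bound (Theorem 3.1) holds even when the connectivity matrix is known.

*Identifiability.* The law of an $n$-node block model carries the same information as its densities of graphs on at most $n$ vertices. Both bounds therefore apply to the number of nodes needed to identify every $q$-block model.

### 1.2 Kernel Preliminaries

*What is a step kernel?* A kernel is a bounded symmetric measurable function $U:[0,1]^2\to\mathbb R$. The density of a simple graph $H$ is

$$t(H,U)=\int\prod_{uv\in E(H)}U(x_u,x_v)\,dx .$$

A *$q$-step kernel* $W=(B,\pi)$ has blocks of measures $\pi_1,\dots,\pi_q>0$ and equals $B_{ab}$ almost everywhere on the product of blocks $a$ and $b$. We require the rows of $B$ to be distinct, since blocks with equal rows can be merged. The *type* of a point is its block. Block models are the case $B_{ab}\in[0,1]$. Throughout, $q\ge2$.

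For $\sigma\in S_q$ write $B^\sigma_{ij}=B_{\sigma(i)\sigma(j)}$ and $\pi^\sigma_i=\pi_{\sigma(i)}$, and put $\mathcal O(W)=\{(B^\sigma,\pi^\sigma):\sigma\in S_q\}$.

*What is forcing?* Two kernels *agree to order $n$* if all simple graphs on at most $n$ vertices have equal densities in them. Order $n$ *forces* $W$ if every kernel $U$ agreeing with $W$ to order $n$ is a $q$-step kernel with $\mathcal O(U)=\mathcal O(W)$.

*Which expressions are observable?* A *graph polynomial* is a multilinear polynomial in edge variables $X_{uv}$, $u\neq v$. We evaluate it in $U$ by setting $X_{uv}=U(x_u,x_v)$. Its integral is a linear combination of densities of simple graphs on its vertex set. A product of graph polynomials with disjoint edge sets is again a graph polynomial.

### 1.3 Background and Related Works

*Generalized quasirandomness.* Lovász and Sós [11] proved $n(q)\le(10q)^q+q$. Lovász [10] improved this to $4(2q+3)^8$. The bound $4q^2-q$ of Grzesik, Král' and Pikhurko [7] is, to our knowledge, the best previous one. They left the following open.

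**Question:** Do graphs on $o(q^2)$ vertices force every $q$-step kernel?

Like these works, we first force the number of blocks through a nonnegative expression with integral zero.

*Non-degenerate models.* When the blocks have distinct degrees, Spencer [13] obtained the bound $8q-4$, improved in [7] to $2q+1$. Generic identifiability of block models was studied in [1]. These results do not cover all parameters.

*Permutation invariants.* Göbel [5] showed that the invariants of a permutation group on $q\ge3$ points are generated in degree $\binom q2$, which is sharp for the alternating group. We need a better separation bound for automorphism groups of matrices. We use the block decompositions familiar from graph isomorphism testing, together with three published theorems stated in Appendix B.

### 1.4 Paper Structure

Section 2 derives the upper bound from five lemmas, and Section 3 constructs the lower bound. The appendices contain the detailed proofs.

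## 2 Forcing Step Kernels through Multi-view Moments

**Theorem 2.1 (Main Theorem).** There is an absolute constant $C_0$ such that order $C_0q^{3/2}\log q$ forces every $q$-step kernel.

### 2.1 Overview of Approach

We want to evaluate polynomials in $(B,\pi)$ using simple graphs. If we have $m$ vertices of each type, then $B_{ij}^e$ can be represented by $e\le\binom m2$ distinct edges. Each further vertex of type $i$ contributes a factor $\pi_i$. Determinants of views force these vertices to have matching types. It then remains to separate two models by a polynomial of suitably small degrees.

### 2.2 Views and Copies

Fix a $q$-step kernel $W=(B,\pi)$. A *reference set* is a tuple $Y=(y_1,\dots,y_{q-1})$ of vertices.

**Lemma 2.1 (Whitened view).** There are types $\eta=(\eta_1,\dots,\eta_{q-1})$ and a vector $\psi(x,Y)=(\psi_a(x,Y))_{a\in[q]}$ of graph polynomials in the edges from $x$ to $Y$ with the following property. In $W$, if $Y$ has types $\eta$ and $x$ has type $a$, then $\psi(x,Y)=e_a$.

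**Lemma 2.2 (Number of blocks).** Every kernel that agrees with $W$ to order $7q-2$ is a $q$-step kernel.

Below, $C$ is a variable symmetric $q\times q$ matrix and $w$ is a variable vector in $\mathbb R^q$.

**Lemma 2.3 (Copying).** Let $W,W'$ be $q$-step kernels. Let $f(C,w)$ be a polynomial of degree at most $E\ge1$ in each variable and of total degree at most $D$ in $w$. Suppose that $f$ vanishes on $\mathcal O(W')$, and is nonnegative and somewhere positive on $\mathcal O(W)$. Then some simple graph on at most $D+O(q\sqrt E\log q)$ vertices has different densities in $W$ and $W'$.

### 2.3 Separating the Parameters

**Lemma 2.4 (Connectivity).** For symmetric $q\times q$ matrices $B,B'$, there is a polynomial $\chi(C)$ of degree at most $5q$ in each variable such that $\chi(B)\ne0$ and $\chi$ vanishes at every other matrix of the form $B^\sigma$ or $B'^\sigma$.

**Lemma 2.5 (Weights).** Let $B$ be a symmetric $q\times q$ matrix and $G=\{\sigma:B^\sigma=B\}$. For any two distinct $G$-orbits in $\mathbb R^q$, there is a polynomial $h(w)$ of degree $O(q^{3/2}\log q)$ that vanishes identically on exactly one of them.

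*Proof of Theorem 2.1.* Let $W'$ agree with $W$ to the stated order. By Lemma 2.2, $W'=(B',\pi')$ is a $q$-step kernel. Suppose $\mathcal O(W')\neq\mathcal O(W)$.

If $B'$ is not a relabeling of $B$, take $f=\chi^2$.

Otherwise relabel so that $B'=B$. Then $\pi$ and $\pi'$ lie in different $G$-orbits. Exchanging $W$ and $W'$ if necessary, the polynomial $h$ of Lemma 2.5 vanishes on the orbit of $\pi'$. Take $f=\chi^2h^2$. For each $i$, reduce $f$ modulo $\prod_v(w_i-v)$, where $v$ runs over the entries of $\pi$ and $\pi'$. This preserves its values on $\mathcal O(W)\cup\mathcal O(W')$ and does not raise its degrees.

In both cases Lemma 2.3 applies with $E=10q$ and $D=O(q^{3/2}\log q)$. For large $C_0$ this is a contradiction. ∎

## 3 A Superlinear Lower Bound

**Theorem 3.1.** Let $k\ge3$, $s\ge2$ and $q\ge ks+2^{k+1}$. There are $q$-step kernels $W,W'$ with values in $[0,1]$ and the same connectivity matrix that agree to order $s\binom k2-1$, although $\mathcal O(W)\ne\mathcal O(W')$.

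Taking $k=\lfloor\log_2(q/\log_2q)\rfloor$ and $s=\lfloor(q-2^{k+1})/k\rfloor$ gives $n(q)\ge(\frac12-o(1))q\log_2q$.

### 3.1 Model and Formulation

An *orientation* of a finite set is an ordering taken up to even permutations. We use three kinds of blocks:

- *Slot blocks* $(i,j)\in[k]\times[s]$. Those with first coordinate $i$ form slot $i$.
- *Parity blocks* $(A,o)$, where $\emptyset\neq A\subseteq[k]$ and $o$ orients $A$.
- Padding blocks, which bring the total to $q$.

Join $(A,o)$ to every $(i,j)$ with $i\in A$. For $i\notin A$, also join it to $(A\cup\{i\},o')$, where $o'$ appends $i$ to $o$. The off-diagonal entries of $B$ are $1$ on joined pairs and $0$ elsewhere.

On the diagonal use distinct numbers in $(0,1)$: one for slot blocks, one for padding, one for each size $|A|<k$, and one for each of the two orientations of $[k]$. Each row has its only fractional entry on the diagonal, so the rows are distinct.

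Let $T_s$ be the Chebyshev polynomial of degree $s$. For $z\in(-1,1)^k$, give slot $i$ the $s$ roots of $T_s(w-2)=z_i$ as weights. These lie in $(1,3)$. Give all other blocks weight $1$, and normalize to obtain $\pi(z)$.

### 3.2 Proof Sketch

The parity blocks allow only even permutations of the slots. Graphs of exponential size with alternating symmetry were studied by Liebeck [9]. Detecting an odd permutation of $z$ takes degree $\binom k2$ in $z$, and each power of $z_i$ costs $s$ vertices. Appendix C gives the details.

## 4 Conclusion and Outlook

Every $q$-block model is forced by subgraphs of subquadratic size, and linear size is not always enough. The exact order of $n(q)$ remains open. Is it $q$ times a power of $\log q$? Can Lemma 2.5 be proved without the classification of finite simple groups, on which facts (G2) and (G3) below rely?

## Appendix A: Detailed Analysis of Views and Copies

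### A.1 Proof of Lemma 2.1

We use a rank-growth argument of the kind known for Hadamard extensions [6]. Having chosen $\eta_1,\dots,\eta_r$, let $V_r\subseteq\mathbb R^q$ be the span of the functions

$$a\mapsto\prod_{s\in S}B_{a\eta_s},\qquad S\subseteq[r].$$

This space contains the constants. If it is closed under entrywise multiplication by every column of $B$, it contains the algebra generated by the columns. That algebra is $\mathbb R^q$, because the rows are distinct.

Hence, while $V_r\ne\mathbb R^q$, some choice of $\eta_{r+1}$ increases the dimension. We obtain $V_{q-1}=\mathbb R^q$. Expressing the indicator of $a$ in its spanning functions defines $\psi_a$. ∎

### A.2 Determinants and Symmetrization

For $x=(x_1,\dots,x_q)$ define the graph polynomial

$$\operatorname{Det}(x;Y)=\det[\psi(x_1,Y),\dots,\psi(x_q,Y)].$$

In any step kernel, it vanishes for every $Y$ if two of the $x_i$ have the same type. In $W$, it equals $\pm1$ if the $x_i$ have distinct types and $Y$ has types $\eta$.

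Squaring it would repeat edges. To avoid this, let $P$ be any graph polynomial whose edges join a vertex set $\mathbf x$ to disjoint reference sets $Y^1,\dots,Y^r$. Take one more reference set $Z$ and put

$$\widetilde P(\mathbf x,Z)=\int P\cdot\prod_{j=1}^r\prod_{s=1}^{q-1}\psi_{\eta_s}(y^j_s,Z)\;dY^1\cdots dY^r .$$

This has two properties.

**(S1)** $\widetilde P^2$ is obtained by integrating out $2r(q-1)$ vertices of a graph polynomial with no edge inside $\mathbf x$. To see this, use separate copies of the $Y^j$ in the two factors.

**(S2)** In $W$, if $Z$ has types $\eta$, then $\widetilde P$ is a positive constant times the value of $P$ when every $Y^j$ has types $\eta$. Indeed, the inserted factors are then indicators of those types.

### A.3 Proof of Lemma 2.2

Let $U$ agree with $W$ to order $7q-2$. Write $U_x=U(x,\cdot)$, and regard $U$ also as an integral operator on $L^2$. Put

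$$\begin{aligned}d(x,x')&=\|U(U_x-U_{x'})\|_2^2\\&=\int (U_x-U_{x'})(u)\,U(u,v)\,U(v,u')\,(U_x-U_{x'})(u')\,du\,dv\,du'.\end{aligned}$$

The integrand is a graph polynomial with three extra vertices. Consider

$$I_1=\int\widetilde{\operatorname{Det}}(x,Z)^2,\qquad I_2=\int\widetilde{\operatorname{Det}}(x,Z)^2\prod_{i=1}^q d(x_0,x_i).$$

By (S1), these involve at most $q+3(q-1)+1+3q=7q-2$ vertices.

In $W$ we have $I_1>0$ by (S2). We also have $I_2=0$, since a nonzero determinant requires $x_1,\dots,x_q$ to cover all types. Both statements therefore hold in $U$.

For almost every $x$, the function $U_x$ is orthogonal to $\ker U$, as one checks on a countable dense subset of $\ker U$. For two such points, $d(x,x')=0$ implies $U_x=U_{x'}$.

The integrand of $I_2$ is nonnegative. By Fubini's theorem there are $x_1,\dots,x_q$ such that almost every row $U_{x_0}$ equals some $U_{x_i}$. By symmetry, $U$ is a step kernel with at most $q$ blocks. With fewer than $q$ blocks we would have $I_1=0$. ∎

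### A.4 Proof of Lemma 2.3

Build $\psi$ from $W$. Let $\ell=\lceil\log_2q\rceil$. Put $J_0=[q]$, and let $J_1,\dots,J_\ell\subseteq[q]$ record the binary digits of the indices, so that they separate any two indices.

*Comparisons.* A *layer* is a tuple $x=(x_i)_{i\in[q]}$. A *partial layer* is a tuple $x'=(x'_i)_{i\in I}$, where $I\subseteq[q]$ may be empty or full. A *bundle* consists of reference sets $Y_0,\dots,Y_\ell$. The *comparison* of $x'$ with $x$ on this bundle is

$$\prod_{k=0}^{\ell}\operatorname{Det}(x^{[k]};Y_k),$$

where $x^{[k]}$ is obtained from $x$ by replacing $x_i$ with $x'_i$ for $i\in I\cap J_k$.

Suppose that, in some $q$-step kernel, $x$ has distinct types and the comparison is nonzero. The factor $k=0$ shows that $x'_i$ has the type of $x_{\tau(i)}$ for a permutation $\tau$ of $I$. Factor $k$ shows that $\tau$ preserves $I\cap J_k$. Hence $\tau$ is the identity. When the types match in this way, the comparison equals $\prod_k\operatorname{Det}(x;Y_k)$, regardless of $I$.

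*Construction for one monomial.* Let $m$ be least with $\binom m2\ge E$. Take layers $x^1,\dots,x^m$, together with $m$ main bundles and two auxiliary bundles numbered $0$ and $1$. Fix a monomial

$$M=\prod_{i\le j}C_{ij}^{e_{ij}}\prod_iw_i^{a_i}$$

of $f$. Let $P_M$ be the product of the following comparisons.

1. Compare the empty partial layer with $x^1$ on auxiliary bundle $0$.
2. For $1\le l<m$, compare $x^{l+1}$ with $x^l$ on auxiliary bundle $l\bmod2$.
3. Number the pairs (layer, main bundle) by $r=1,\dots,m^2$. For pair $r$, compare a new partial layer indexed by $\{i:a_i\ge r\}$ with that layer on that bundle.

No vertex meets the same bundle in two comparisons, so $P_M$ is a graph polynomial. Since $a_i\le m^2$, item 3 adds exactly $a_i$ vertices with index $i$.

Inside the $m$ layers, choose $e_{ij}$ distinct edges between vertices with indices $i$ and $j$. This is possible even for $i=j$. Let $Q_M$ be the product of all chosen edge variables. By (S1), $\int\widetilde P_M^2Q_M$ is a combination of densities of simple graphs. Their number of vertices is at most

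$$D+mq+\big(2(m+2)(\ell+1)+1\big)(q-1)=D+O(q\sqrt E\log q).$$

*Evaluation.* Consider any $q$-step kernel $(\bar B,\bar\pi)$. Item 1 forces $x^1$ to have distinct types, given by some $\sigma\in S_q$. Items 2 and 3 force every vertex with index $i$ to have type $\sigma(i)$. On these configurations, $\widetilde P_M$ equals a function $R(\sigma,Z)$ that does not depend on $M$. Therefore

$$\int\widetilde P_M^2Q_M=\sum_{\sigma\in S_q}\omega(\sigma)\,M(\bar B^\sigma,\bar\pi^\sigma),\qquad \omega(\sigma)=\Big(\prod_i\bar\pi_i\Big)^m\int R(\sigma,Z)^2\,dZ .$$

In $W$, (S2) gives $\omega(\sigma)>0$ for every $\sigma$.

Sum over the monomials of $f$ with their coefficients. The result, $\sum_\sigma\omega(\sigma)f(\bar B^\sigma,\bar\pi^\sigma)$, is positive in $W$ and zero in $W'$. ∎

### A.5 Proof of Lemma 2.4

Put $r_i(C)=\prod_j(t-C_{ij})$. Choose $t$ so that distinct row multisets of $B$ and $B'$ give distinct values. Let $\mathcal V$ be the set of these values, so $|\mathcal V|\le2q$. Define

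$$\chi(C)=\prod_i\ \prod_{v\in\mathcal V\setminus\{r_i(B)\}}(r_i(C)-v)\ \cdot\ \prod_{i\le j}\ \prod_{u\in\{B_{i1},\dots,B_{iq}\}\setminus\{B_{ij}\}}(C_{ij}-u).$$

Clearly $\chi(B)\ne0$. Let $C$ be a relabeling of $B$ or $B'$ with $\chi(C)\ne0$. The first product forces row $i$ of $C$ to have the same multiset as row $i$ of $B$. The second then forces $C=B$. Each variable has degree at most $2q+2q+q$. ∎

## Appendix B: Detailed Analysis of the Weights

This appendix proves Lemma 2.5. We may assume that $q$ exceeds an absolute constant, since interpolation handles bounded $q$.

An action on $b$ points is *giant* if its image contains $\mathrm{Alt}(b)$. We use three known results.

**(G1)** [14, Theorem 5.2A] For $b\ge10$, a proper subgroup of $\mathrm{Alt}(b)$ of index less than $\binom b2$ is a point stabilizer.

**(G2)** [12, Corollary 1.1] A primitive group of degree $b$ that is not giant has order less than $50\,b^{\sqrt b}$.

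**(G3)** [3, Unaffected Stabilizers Theorem] Let $\Gamma\le S_q$ have a giant action on a set of size $k>\max(8,2+\log_2q)$. Call $x\in[q]$ *unaffected* if the stabilizer $\Gamma_x$ still acts as a giant on that set. Then the pointwise stabilizer of all unaffected points also acts as a giant on it.

### B.1 Structure of the Automorphism Group

In each orbit of $G$ on $[q]$, choose a point $x$ and an unrefinable subgroup chain $G=H_0>\dots>H_r=G_x$. The sets $gH_jx$, for $g\in G$, form a $G$-invariant forest under inclusion. Its roots are the orbits and its leaves are the singletons. The stabilizer $G_\Delta$ of a node $\Delta$ induces a primitive group $\bar G_\Delta$ on its $b_\Delta$ children, which have equal sizes.

Call $\Delta$ *wide* if $\bar G_\Delta$ is giant and $b_\Delta>2\sqrt q$.

**Lemma B.1 (Exchangeable fibers).** There are disjoint subsets of $[q]$, called *families*, that cover all wide nodes. Each family has a partition into more than $2\sqrt q$ *fibers* of equal size, and a second partition into *classes*, such that:

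1. $G$ permutes the families, the fibers and the classes.
2. There are at most $\sqrt q$ classes in total.
3. Suppose a permutation of one family maps fibers to fibers, keeps every point in its class, and preserves the entries of $B$ within fibers. Extended by the identity, it belongs to $G$.

*Proof.* Nested wide nodes would contain more than $4q$ points. So wide nodes are disjoint, and there are at most $\sqrt q/2$ of them. Let $K\trianglelefteq G$ be the subgroup fixing each wide node setwise.

Let $\Delta$ be wide, with $b$ children. We have $[G_\Delta:K]\le\lfloor\sqrt q\rfloor!<b!/2$. The image of $K$ in $\bar G_\Delta$ is thus a nontrivial normal subgroup, and so is giant. Since $q<\binom b2$, (G1) gives a dichotomy:

> **(D)** A subgroup of index at most $q$ in $K$ either acts as a giant on the children of $\Delta$, or fixes one child and acts as a giant on the others.

*Fibers.* For a child $\Lambda$ of $\Delta$ put

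$$F_\Lambda=\{x\in[q]:K_x\le K_\Lambda\}\supseteq\Lambda .$$

These $b$ sets are disjoint by (D). They are the fibers, and their union is a family. Normality of $K$ gives $gF_\Lambda=F_{g\Lambda}$ for $g\in G$. In particular the fibers of a family have equal sizes.

Suppose $x\in F_\Lambda\cap F_{\Lambda'}$, where $\Lambda'$ is a child of a wide node with $b'$ children. The $K_\Lambda$-orbit of $\Lambda'$ has size at most

$$[K_\Lambda:K_x]\le q/b<b'-1 .$$

By (D), $K_\Lambda$ fixes $\Lambda'$. By symmetry $K_\Lambda=K_{\Lambda'}$, so $F_\Lambda=F_{\Lambda'}$. Applying $K$ shows that the two families coincide, fiber by fiber. Distinct families are therefore disjoint.

*Local automorphisms.* Fix a family with fibers $F_1,\dots,F_b$. Let $I\subset[b]$ have size $k=\lceil\log_2q\rceil+9$. For large $q$ we have $k\le b-2$. Put $F_I=\bigcup_{i\in I}F_i$.

The subgroup of $K$ fixing setwise each fiber with index outside $I$ acts as a giant on $I$. For $x\notin F_I$, (D) shows that the image of $K_x$ contains $\mathrm{Alt}(I)$, so $x$ is unaffected for this subgroup. By (G3):

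> **(L)** The elements of $K$ that fix $[q]\setminus F_I$ pointwise act transitively on the fibers indexed by $I$.

*Classes.* For $x\in F_i$ and $x'\in F_j$, write $x\sim x'$ if rows $x$ and $x'$ of $B$ agree outside $F_i\cup F_j$.

It is enough that they agree outside the family and on one fiber $F_l$ with $l\neq i,j$. Indeed, let $y$ lie in another fiber $F_{l'}$ with $l'\ne i,j$. Choose $I$ containing $l,l'$ and avoiding $i,j$. By (L), some automorphism $g$ fixes $x,x'$ and moves $y$ into $F_l$. Then

$$B_{xy}=B_{x,gy}=B_{x',gy}=B_{x'y}.$$

It follows that $\sim$ is transitive, and that $gx\sim x$ for every automorphism $g$ in (L). Take the classes of $\sim$. They are permuted by $G$, which completes item 1. By (L), every class meets every fiber of its family. Each class thus has more than $2\sqrt q$ points, which gives item 2.

For item 3, let $x,y$ lie in different fibers, and let $x'\sim x$ and $y'\sim y$ also lie in different fibers. Choose $x''\sim x$ in a fiber containing neither $y$ nor $y'$. Then

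$$B_{xy}=B_{x''y}=B_{x''y'}=B_{x'y'}.$$

So a permutation as in item 3 preserves entries between fibers. It preserves entries between the family and its complement by the definition of $\sim$, and entries within fibers by hypothesis. ∎

### B.2 Proof of Lemma 2.5

Let $\mathcal S_0$ be the union of the two orbits in $\mathbb R^q$, and start with $\mathcal S=\mathcal S_0$. To *restrict by* a polynomial $p$ is to replace $\mathcal S$ by $\{w\in\mathcal S:p(w)\ne0\}$, at cost $\deg p$. We will keep $\mathcal S$ nonempty and end inside a single orbit. The product of the polynomials used is then the required $h$.

*Signatures.* The union of the families is $G$-invariant. Replace the trees over it by one tree of depth two for each family, whose children are the fibers and whose leaves are the points. The remaining trees have no wide nodes.

As in the classical polynomial test for isomorphism of rooted trees, define

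$$\phi_{\text{leaf }x}(w)=w_x,\qquad \phi_\Delta(w)=\prod_{\Lambda\text{ child of }\Delta}\big(t_{\operatorname{height}(\Delta)}-\phi_\Lambda(w)\big).$$

Then $\deg\phi_\Delta=|\Delta|$ and $\phi_\Delta(w^g)=\phi_{g\Delta}(w)$. Since $\mathcal S_0$ is finite, we can choose $t_1,t_2,\dots$ successively so that, on $\mathcal S_0$, the signature of a node of a given height determines the multiset of signatures of its children.

*Locating a value.* Suppose $\phi_\Delta$ is constant on $\mathcal S$. For a value $v$, the set of children

$$L_v(w)=\{\Lambda:\phi_\Lambda(w)=v\}$$

has constant size on $\mathcal S$. Given $w^*\in\mathcal S$, restricting by $\prod_{\Lambda\notin L_v(w^*)}(\phi_\Lambda-v)$ therefore keeps exactly those $w$ with $L_v(w)=L_v(w^*)$. This costs at most $|\Delta|$.

**Step 1: roots.** The signature of an orbit takes at most two values on $\mathcal S_0$. That of a family $F$ takes at most $2q/|F|$ values. Restrict by factors $\phi_\Delta-v$ to make every root signature constant. There are at most $\sqrt q/2$ families, so the cost is at most $q+q^{3/2}$.

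**Step 2: trees outside the families.** Process nodes from the top down. On reaching $\Delta$, its signature is constant. The vector of its children's signatures takes at most $2q|\bar G_\Delta|$ values on $\mathcal S_0$.

If this vector is not constant on $\mathcal S$, then some $L_v$ is not constant. Locate $v$ at a set shared by at most half of the vectors that still occur. After at most $\log_2(2q|\bar G_\Delta|)$ such restrictions, all the children have constant signatures.

Since $\Delta$ is not wide, (G2) and the bound $b!\le b^b$ give

$$\log_2|\bar G_\Delta|\le2\sqrt q\log_2b_\Delta+6 .$$

A root-to-leaf path has at most $\log_2q$ internal nodes, and their numbers of children multiply to at most $q$. Summing over internal nodes, the cost is at most

$$\sum_x\sum_{\Delta\ni x}\log_2(2q|\bar G_\Delta|)\le q\log_2q\,\big(2\sqrt q+\log_2q+7\big).$$

Now every coordinate outside the families is constant on $\mathcal S$.

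**Step 3: families.** Two weighted fibers of a family have the same *shape* if some bijection between them preserves classes, entries of $B$ and weights. The *profile* of $w$ records the number of fibers of each shape in each family.

An element of $G$ that fixes every class setwise preserves profiles. By Lemma B.1, at most $2\lfloor\sqrt q\rfloor!$ profiles occur in $\mathcal S_0$.

While the profile is not constant on $\mathcal S$, do the following.

1. Choose a family $F$ and a shape whose count varies. Choose $w^*\in\mathcal S$ whose count is shared by at most half of the remaining profiles.
2. All fibers of this shape have the same signature $v$. Locate $v$ at $L_v(w^*)$, at cost at most $q$.
3. Each located fiber now carries a known multiset of at most $\sqrt q$ weights. For every point $x$ in these fibers, restrict to $w_x=w_x^*$, at cost at most $\sqrt q$.

Each round at least halves the number of profiles. Afterwards every shape of $F$ with signature $v$ has constant count, so the pair $(F,v)$ never recurs. Each point is therefore charged at most once in item 3. The total cost is at most

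$$q\log_2\big(2\lfloor\sqrt q\rfloor!\big)+q^{3/2}.$$

Any two surviving vectors now agree outside the families and have the same profile. Match their fibers shape by shape. By Lemma B.1(3), the resulting permutation lies in $G$. Hence $\mathcal S$ lies in one orbit, and the three steps together cost $O(q^{3/2}\log q)$. ∎

## Appendix C: Detailed Proof for Section 3

*Automorphisms.* Every permutation within a slot preserves $B$. The natural action of $S_k$ on slot blocks and parity blocks preserves all joins. Odd permutations exchange the two orientations of $[k]$, while even permutations preserve $B$.

Conversely, let $g$ preserve $B$. By the diagonal entries, it permutes the singleton parity blocks by some $\sigma\in S_k$. By the joins, it permutes the slots by $\sigma$ and sends the parity blocks over $A$ to those over $\sigma(A)$.

The map $\sigma^{-1}g$ therefore preserves joins and underlying sets, and fixes the singletons. A parity block over $A\setminus\{i\}$ has exactly one neighbor over $A$. By induction on $|A|$, the map $\sigma^{-1}g$ fixes every parity block. Since $g$ fixes both orientations of $[k]$, the permutation $\sigma$ is even.

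*The two models differ.* Let $z$ have distinct coordinates, and let $z'$ exchange the first two. Put $W=(B,\pi(z))$ and $W'=(B,\pi(z'))$. The weights in slot $i$ determine $z_i$. A relabeling that takes $W$ to $W'$ would thus preserve $B$ and induce a transposition of the slots, which is impossible.

*Their small densities agree.* Consider the elementary symmetric functions of the roots of $T_s(w-2)=z_i$. The functions $e_1,\dots,e_{s-1}$ do not depend on $z_i$, and $e_s$ is affine in $z_i$. In particular, the normalizing constant of $\pi(z)$ does not depend on $z$.

Let $H$ have $n$ vertices. Its density is a homogeneous polynomial of degree $n$ in $\pi$, invariant under all automorphisms of $B$. It is symmetric within each slot, so it can be written in the elementary symmetric functions of the slots. Hence

$$p(z)=t\big(H,(B,\pi(z))\big)$$

is a polynomial of degree at most $n/s$. It is also invariant under $\mathrm{Alt}(k)$.

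The difference $p(z)-p(z')$ is therefore an alternating polynomial in $z$, and so is divisible by $\prod_{i<j}(z_i-z_j)$. If $n<s\binom k2$, its degree is less than $\binom k2$, so it is zero. This proves Theorem 3.1. ∎
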